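\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]

\newcommand{\mar}{\mathrm{MAR}}
\newcommand{\an}{\mathrm{AN}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Mh}{\hat{\mathbb{M}}}
\newcommand{\Mt}{\tilde{\mathbb{M}}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{Testing selection on observables in nonparametric models with refreshment samples}}
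\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Franguridi and Kapteyn (2026) test whether panel attrition is missing at random (MAR) using the Hellinger distance between an inverse probability weighted distribution and a raked distribution. They derive its null limit in a correctly specified model of fixed dimension. We remove the parametric model. Suppose the two waves are recorded in, or binned into, $A$ and $B$ cells of comparable probability. We show that the generalized chi-squared approximation holds uniformly, under the null and under local alternatives, if and only if $(A+B)\sqrt B/n\to0$. The joint table may thus have almost $n^{4/3}$ cells, nearly all of them empty. We then construct a cross-fitted version of the statistic. It is asymptotically standard normal under MAR for $A$ and $B$ up to any power of $n$ below one, and it handles continuous first-period data of any dimension under H\"older conditions. Finally, we find the exact asymptotic minimax power against additively nonignorable alternatives at a given Hellinger distance from MAR, and we show that the cross-fitted test attains it.
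\end{abstract}

\section{Introduction}

Attrition in panel surveys is usually corrected by inverse probability weighting. The correction is valid if dropping out depends only on variables recorded earlier, that is, if the data are \emph{missing at random} (MAR). A refreshment sample offers a way to check this (Ridder, 1992). Hirano et al.\ (2001) showed that such a sample identifies the larger model of \emph{additively nonignorable} (AN) attrition, and Franguridi et al.\ (2026) showed how to estimate that model by raking.

Franguridi and Kapteyn (2026), henceforth FK, test MAR with the squared Hellinger distance $\hat T_n$ between the joint distributions estimated under AN and under MAR. Their Theorem 1 states that $n\hat T_n$ has a generalized chi-squared null limit when the input densities lie in parametric families of fixed dimension. With continuous data, a rejection may then be caused by the parametric model, and the December 2026 revision of FK leaves a semiparametric test as an open problem. With categorical data, the dimension need not be small. In their application, four variables with three categories each give a table of $81\times81=6{,}561$ cells for $7{,}432$ stayers. The theorem also makes no statement about power.

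We prove three results. Let $A$ and $B$ be the numbers of categories or bins in the two periods. First, the limit law of FK extends to frequency and histogram estimators, and to local alternatives, when $(A+B)\sqrt B=o(n)$. This growth condition is also necessary. Second, a cross-fitted statistic is asymptotically standard normal under the null whenever $B\to\infty$ and $A+B\le n^{1-\nu}$ for some $\nu>0$, subject to a bias condition for continuous data. Third, the resulting test has power at least
\[
\Phi(8nT/\sigma-z_{1-\alpha})-o(1)
\]
uniformly over alternatives, where $T$ is the population squared Hellinger distance and $\sigma$ is explicit. No test can guarantee more, even one that knows the null distribution.

For likelihood ratio tests with $p$ parameters, the familiar boundary for the chi-squared approximation is $p^{3/2}/n\to0$ (Portnoy, 1988; He et al., 2021; Chardon et al., 2026). Here that would require $AB=o(n^{2/3})$, whereas we allow $AB$ of any order below $n^{4/3}$. Duan et al.\ (2026) prove concentration bounds for the raking of large random tables whose mean is within a constant factor of a product table. We need no such comparability, and we determine the distribution of the Hellinger statistic. Breunig (2019) tests MAR nonparametrically using instruments. Luedtke et al.\ (2019) and Martinez-Taboada et al.\ (2023) compare distributions in the presence of nuisance functions using a fixed kernel. We are not aware of earlier results on $\hat T_n$ outside fixed dimension, or on exact minimax power in this problem. Borrowed techniques are credited where they are used.

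Section \ref{sec:framework} sets up the model. Section \ref{sec:testing} studies the statistic of FK. Section \ref{sec:cross} introduces the cross-fitted test and proves its optimality. Section \ref{sec:conclusion} discusses the scope of the results. The Appendix proves the auxiliary lemmas.

\section{Framework}\label{sec:framework}

We observe $n$ i.i.d.\ panel units $(Z_{i1},S_i,S_iZ_{i2})$, where $S_i=1$ if unit $i$ stays in period 2. We also observe an independent refreshment sample of $n_r$ draws from the distribution of $Z_2$. Put $\kappa=n/n_r$.

Partition the range of $Z_2$ into $B\ge2$ cells, and let $Y\in\{1,\dots,B\}$ be the cell containing $Z_2$. For categorical data, $Y=Z_2$. Let $f_1$, $f_2$ and $f^s$ be the distributions of $Z_1$, of $Y$, and of $(Z_1,Y)$ given $S=1$. Define
\[
f_\mar(z,b)=f_1(z)f^s(b\mid z),\qquad
f_\an=\operatorname*{arg\,min}_{\tilde f\in\Pi(f_1,f_2)}\KL(\tilde f,f^s),\qquad
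T=\frac12\int\big(\sqrt{f_\an}-\sqrt{f_\mar}\big)^2,
\]
where $\Pi(f_1,f_2)$ is the set of couplings of $f_1$ and $f_2$. We set $T=1$ if no coupling has finite divergence. Selection is AN if $\log\Pb(S=1\mid Z_1=z,Y=b)$ is \emph{additive}, meaning that it is a function of $z$ plus a function of $b$.

Let $t$ be the second marginal of $f_\mar$. Selection on observables implies
\[
H_0:\ t=f_2,\qquad\text{equivalently }T=0.
\]
Write $y=\sqrt B\,e_Y$, where $e_b$ is the $b$-th basis vector of $\mathbb R^B$, and write $y^r$ for the same vector in the refreshment sample. Define
\[
\pi(z)=\Pb(S=1\mid Z_1=z),\quad m(z)=\E[y\mid Z_1=z,S=1],\quad \Sigma(z)=\Var(y\mid Z_1=z,S=1),
\]
and
\begin{gather*}
\Delta=\sqrt B(f_2-t),\qquad \cS=\E\,\Sigma(Z_1),\qquad
V=\Var m(Z_1)+\E\frac{\Sigma(Z_1)}{\pi(Z_1)}+\kappa\Var y^r,\\
W=\cS^+,\qquad Q=\Delta'W\Delta,\qquad \sigma^2=2\tr\{(WV)^2\},
\end{gather*}
where $\cS^+$ is the Moore--Penrose inverse. Up to a factor $B$, the matrices $\cS$ and $V$ are those in the discrete case of FK.

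We write $\M$ for expectation under $f_\mar$ and $\|\cdot\|_p$ for the norm of $L^p(f_\mar)$. The Euclidean and operator norms are denoted by $|\cdot|$.

\section{Testing procedure}\label{sec:testing}

\subsection{Test statistic}

We consider two designs. In design (D), $Z_1$ takes $A$ values, which we call cells. In design (C), $Z_1\in[0,1]^d$, and the cells are $A$ congruent cubes. A superscript $\circ$ marks a population quantity computed after replacing $Z_1$ by its cell. In design (D) it has no effect.

In this section, a hat marks a quantity computed from the empirical distribution of the binned data. In particular,
\[
\hat T_n=\frac12\sum_{a=1}^A\sum_{b=1}^B\Big(\sqrt{\hat f_\an(a,b)}-\sqrt{\hat f_\mar(a,b)}\Big)^2 .
\]
This is the statistic of FK with frequency or histogram estimators as inputs.

\subsection{Asymptotic distribution}

Both $A$ and $B$ may depend on $n$. Throughout, $\kappa$ is bounded away from zero and infinity, and
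\[
A+B\le n^{1-\nu}\quad\text{for a fixed }\nu>0 .
\]
Fix $\eta\in(0,1/2)$. Let $\cP_n=\cP_n(\eta)$ be the set of distributions of the observed data that satisfy the following conditions.

\begin{assumption}\label{ass}
\begin{enumerate}[(i)]
\item $\eta\le\pi\le1-\eta$.
\item $\eta\le Bt_b\le1/\eta$ and $Bf_2(b)\le1/\eta$ for all $b$.
\item $u'\cS u\ge\eta|u|^2$ for all $u$ orthogonal to $\one=(1,\dots,1)'$.
\item In design (D), $\eta\le Af_1(a)\le1/\eta$ for all $a$. In design (C), the density of $Z_1$ lies in $[\eta,1/\eta]$, and $\pi$ and $m$ have H\"older norms at most $1/\eta$, of fixed orders $\beta_1>0$ and $\beta_2>0$ respectively. The H\"older norm of $m$ is based on the Euclidean norm of $\mathbb R^B$.
\end{enumerate}
\end{assumption}

Part (i) is overlap. Part (ii) restricts only marginal probabilities, so the joint table may contain zeros or have a heavy diagonal. Given (ii), part (iii) amounts to bounding the maximal correlation between $Z_1$ and $Y$ under $f_\mar$ away from one. Part (iv) imposes no smoothness on $f_1$. If $Z_2$ lies in a unit cube that is cut into congruent cubes, Bessel's inequality bounds the H\"older norm of $m$ by that of the $L^2$-valued map $z_1\mapsto f^s(\cdot\mid z_1)$. No smoothness in $z_2$ is needed.

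Assumption \ref{ass} gives $\cS\preceq V\preceq CI$, and both matrices have range $\one^\perp$. Hence $\sigma^2\asymp B$ and $Q\asymp|\Delta|^2$. Here and below, $C$ and $c$ are positive constants that do not depend on $n$ or on the distribution. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$.

Our first main result identifies the range in which the limit law of FK is valid.

\begin{theorem}\label{thm:limit}
In design (C), suppose that $nA^{-2(\beta_1\wedge1+\beta_2\wedge1)/d}=o(\sqrt B)$. Let $\cG\sim N(0,V^\circ)$.
\begin{enumerate}[(i)]
\item If $(A+B)\sqrt B/n\to0$, then along every sequence $P_n\in\cP_n$ with $nQ=O(\sqrt B)$,
\begin{equation}\label{eq:limit}
\sup_x\Big|\Pb(8n\hat T_n\le x)-\Pb\big\{(\sqrt n\Delta+\cG)'W^\circ(\sqrt n\Delta+\cG)\le x\big\}\Big|\to0 .
\end{equation}
In particular, \eqref{eq:limit} holds uniformly under $H_0$.
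\item If $(A+B)\sqrt B/n\not\to0$, then \eqref{eq:limit} fails under the null distribution in which $Z_1$, $Y$ and $S$ are independent and uniform. If $(A+B)\sqrt B/n\to\infty$, then under this distribution $8n\hat T_n$ exceeds any fixed quantile of $\cG'W^\circ\cG$ with probability tending to one.
\end{enumerate}
\end{theorem}

The proof uses the following notation. Put
\[
s=\sqrt{B/n},\qquad q=\sqrt{(A+B)/n},\qquad \omega=\sqrt B/n,
\]
so that $s^2/n=\omega^2$ and $s^4=B\omega^2$. The growth condition in (i) says that $q^2s^2=o(\omega)$. The linear approximation to $\hat\Delta-\Delta$ is
\begin{equation}\label{eq:zeta}
\zeta=\frac1{n_r}\sum_{j=1}^{n_r}(y_j^r-\E y^r)-\frac1n\sum_{i=1}^n\Big\{m(Z_{i1})-\sqrt B\,t+\frac{S_i}{\pi(Z_{i1})}\big(y_i-m(Z_{i1})\big)\Big\}=:\sum_{j=1}^{n+n_r}\zeta_j .
\end{equation}
The $\zeta_j$ are independent, centered and orthogonal to $\one$. They satisfy
\begin{equation}\label{eq:zetabounds}
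|\zeta_j|\le C\sqrt B/n,\qquad \Var\zeta_j\preceq Cn^{-2}I,\qquad \Var\zeta=V/n,\qquad \E(u'\zeta)^4\le C|u|^4/n^2,
\end{equation}
where the last bound follows from the first two because $B\le n$. Finally, let
\[
\delta(b)=f_2(b)/t_b-1,\qquad g_0=(W\Delta)'(y-m),\qquad G=(W\zeta)'(y-m),\qquad \varepsilon=\Delta+\zeta-\hat\Delta .
\]
Here $g_0$ and $G$ are additive functions of $(z,b)$. Every square integrable additive function can be written as
\begin{equation}\label{eq:additive}
\phi=w(z)+u'(y-m(z))\quad\text{with }u\perp\one,\qquad\text{and then}\quad \|\phi\|_2^2=\|w\|_2^2+u'\cS u .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
(i) In design (C), Lemma \ref{lem:binning} shows that the binned distribution belongs to design (D), with $\eta/2$ in place of $\eta$, and that $|\Delta^\circ-\Delta|^2=o(\omega)$. Replacing $\Delta$ by $\Delta^\circ$ changes the Gaussian form in \eqref{eq:limit} by $o_p(\sqrt B)$. By Lemma \ref{lem:clt}(b), it therefore suffices to work in design (D) and show that
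\begin{equation}\label{eq:goal}
8\hat T_n=(\Delta+\zeta)'W(\Delta+\zeta)+o_p(\omega).
\end{equation}

By Lemma \ref{lem:table}(a), w.o.p.\ the empirical distribution satisfies the standing hypotheses of Lemma \ref{lem:expansion} with $\eta/2$. By \eqref{eq:zetabounds} and Lemma \ref{lem:table}(d),
\[
\Mh\hat\delta^4\le CB\sum_b\hat\Delta_b^4\le CB\Big(|\Delta|^4+\sum_b(e_b'\zeta)^4+|\varepsilon|^4\Big)=O_p(s^4).
\]
Since $Bs^4=B^3/n^2\to0$, Lemma \ref{lem:expansion} applies with $p=4$. It gives
\begin{equation}\label{eq:sampleexp}
8\hat T_n=\Mh\hat g_0^2-\tfrac12\Mh\hat g_0^3+O_p(s^4),\qquad \Mh\hat g_0^4=O_p(s^4),
\end{equation}
where $s^4\le q^2s^2=o(\omega)$.

Let $\bar g=g_0+G$. For $\phi$ as in \eqref{eq:additive}, we have $\Mh[\hat g_0\phi]=u'\hat\Delta$ and $\M[\bar g\phi]=u'(\Delta+\zeta)$. Hence
\[
\Mh[(\hat g_0-\bar g)\phi]=-u'\varepsilon-(\Mh-\M)[g_0\phi]-(\Mh-\M)[G\phi].
\]
Recall that $\|g_0\|_2^2=Q=O(\omega)$. By Lemma \ref{lem:table}(a), (b) and (d), the right side is $o_p(\sqrt\omega)\|\phi\|_2$, uniformly in $\phi$. Taking $\phi=\hat g_0-\bar g$ and using Lemma \ref{lem:table}(a) again yields $\Mh(\hat g_0-\bar g)^2=o_p(\omega)$. Consequently,
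\begin{align*}
\Mh\hat g_0^2&=2\Mh[\hat g_0\bar g]-\Mh\bar g^2+o_p(\omega)\\
&=(\Delta+\zeta)'W(\Delta+\zeta)-2(\Delta+\zeta)'W\varepsilon-(\Mh-\M)[g_0^2+2g_0G+G^2]+o_p(\omega).
\end{align*}
Every term after the first is $o_p(\omega)$ by Lemma \ref{lem:table}. For the cubic term, the Cauchy--Schwarz inequality gives
\[
|\Mh[\hat g_0^3-G^3]|\le C\{\Mh(\hat g_0-G)^2\}^{1/2}\{\Mh[\hat g_0^4+G^4]\}^{1/2}=O_p(\sqrt\omega\,s^2)=o_p(\omega),
\]
and $\Mh G^3=o_p(\omega)$ by Lemma \ref{lem:table}(c). Substitution into \eqref{eq:sampleexp} proves \eqref{eq:goal}.

(ii) Pass to a subsequence on which $(A+B)\sqrt B/n\ge c$. Then $B\to\infty$. For the stated distribution, $\cG'W^\circ\cG\sim(2+\kappa)\chi^2_{B-1}$. Taking marginals reduces the Hellinger distance, so
\[
\hat T_n\ge H:=\frac12\sum_b\Big(\sqrt{\hat t_b}-\sqrt{\hat f_2(b)}\Big)^2 .
\]
Condition on $\cF=\sigma\{(Z_{i1},S_i):i\le n\}$, and work on the event $\max_a|\hat\pi(a)-1/2|\le Cq\log n$, which holds w.o.p. Let $w_i=S_i/\hat\pi(Z_{i1})$ and $\bar w_k=n^{-1}\sum_iw_i^k$. Then $\bar w_1=1$ and $\bar w_3=4+o(1)$. Moreover,
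\[
\frac1{\hat\pi}=2-4(\hat\pi-\tfrac12)+(8+o(1))(\hat\pi-\tfrac12)^2,\qquad
n\sum_a\hat f_1(a)(\hat\pi(a)-\tfrac12)^2=\frac A4+O_p(\sqrt A).
\]
It follows that
\[
\bar w_2=\sum_a\hat f_1(a)/\hat\pi(a)=2+(2+o(1))A/n+O_p(n^{-1/2}).
\]
Given $\cF$, the variable $U=B\hat t_1-1=n^{-1}\sum_iw_i(B1\{Y_i=1\}-1)$ is centered. Its conditional moments are
\[
\E U^2=\bar w_2\frac{B-1}n,\qquad \E U^3=(4+o(1))s^4,\qquad \E U^4=(12+o(1))s^4,\qquad \E|U|^5=O(s^5).
\]
For $u\ge-1$ we have $\sqrt{1+u}=1+u/2-u^2/8+u^3/16-5u^4/128+O(|u|^5)$. Applying this to $U$, and likewise to the refreshment sample, gives
\begin{align*}
\E\Big[\sqrt{B\hat t_1}\,\Big|\,\cF\Big]&=1-\frac{\bar w_2(B-1)}{8n}-\frac{28+o(1)}{128}s^4,\\
\E\sqrt{B\hat f_2(1)}&=1-\frac{\kappa(B-1)}{8n}-\frac{7\kappa^2+o(1)}{128}s^4 .
\end{align*}
By symmetry and independence, $\E[H\mid\cF]$ is one minus the product of these two expressions. Thus
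\[
\E[8nH\mid\cF]=(2+\kappa)(B-1)+(2+o(1))\frac{AB}n+\frac{28-4\kappa+7\kappa^2+o(1)}{16}\,\frac{B^2}n+o_p(\sqrt B).
\]
The coefficients of $AB/n$ and $B^2/n$ eventually exceed one.

For the conditional variance, delete the mass $h\le C/n$ of one observation from its cell. Suppose this leaves mass $x$ in its own sample, and let $x_*$ be the mass of that cell in the other sample. Then $2H$ changes by $h\{1-2\sqrt{x_*}/(\sqrt{x+h}+\sqrt x)\}$. Given the deleted observation, $Bx-1$ and $Bx_*-1$ have second moments $O(s^2)$ and exceed $-1/2$ w.o.p. The Efron--Stein inequality therefore gives $\Var(8nH\mid\cF)\le Cns^2=CB$.

We conclude that, w.o.p.,
\[
\frac{8n\hat T_n-(2+\kappa)(B-1)}{\sigma}\ \ge\ X_n+c\,\frac{(A+B)\sqrt B}{n}+o_p(1),\qquad \E X_n=0,\quad \E X_n^2\le C .
\]
This proves the second claim. If \eqref{eq:limit} held, the left side would converge to $N(0,1)$. By uniform integrability, every weak limit of $X_n$ has mean zero. Then $N(0,1)$ would stochastically dominate a variable with positive mean, which is impossible.
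\end{proof}

\begin{remark}
For fixed $A$ and $B$ in design (D), and $\Delta=0$, \eqref{eq:limit} is the discrete case of the theorem of FK. For $A=B$, the growth condition is $AB=o(n^{4/3})$. In design (C), an admissible $A$ exists for every $B=o(n^{2/3})$ if $\beta_1\wedge1+\beta_2\wedge1>d/2$. This covers Lipschitz $\pi$ and $m$ when $d\le3$.
\end{remark}

\subsection{Critical values}

Plug-in critical values remain valid in the whole range of Theorem \ref{thm:limit}(i). Let $\hat c_\alpha$ be the $1-\alpha$ quantile, given the data, of $\hat\cG'\hat W\hat\cG$ with $\hat\cG\sim N(0,\hat V)$.

\begin{proposition}\label{prop:cv}
Under the conditions of Theorem \ref{thm:limit}(i), $\Pb(8n\hat T_n>\hat c_\alpha)\to\alpha$ uniformly over the null distributions in $\cP_n$.
\end{proposition}

\begin{proof}
We work with the binned distribution and omit $\circ$. Undefined ratios are set to zero. With $\hat\cS_k=\sum_a\hat f_1(a)\hat\pi(a)^{-k}\hat\Sigma(a)$, we have $\hat\cS=\hat\cS_0$ and
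\[
\hat V=B(\diag\hat t-\hat t\hat t')-\hat\cS_0+\hat\cS_1+\kappa B(\diag\hat f_2-\hat f_2\hat f_2').
\]
Let $n_a^s$ be the number of stayers in cell $a$. W.o.p., $n_a^s\asymp n/A$ for all $a$. On this event, replacing one observation changes $\hat t$ by at most $C/n$ in $\ell_1$ norm. It changes $\hat\cS$ and $\hat V$ by at most $CB/n$ in nuclear norm.

Given $(Z_{i1},S_i)_{i\le n}$, the mean of $\hat\Sigma(a)$ is $(1-1/n_a^s)\Sigma(a)$. A second-order expansion of $1/\hat\pi(a)$ shows that the $a$-th term of $\hat\cS_k$ has mean $(1+O(A/n))f_1(a)\pi(a)^{-k}\Sigma(a)$ for $k=0,1$. Also, $\hat t$ is unbiased apart from the event that some cell has no stayer, and $B\tr\Var\hat t\le Cs^2$ by the Efron--Stein inequality. The same holds for $\hat f_2$. So $\hat\cS$ and $\hat V$ have bias $O(q^2)$ in operator norm.

Let $E$ be either $E_1=\hat\cS-\cS$ or $E_2=\hat V-V$. For any nonrandom $L$ with $|L|\le C$, the Efron--Stein inequality now gives
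\[
\|E\|_F^2=O_p(Bq^2),\qquad \tr(LE)=O_p(Bq^2+s\sqrt B),
\]
where $\|\cdot\|_F$ is the Frobenius norm. Both bounds are $o_p(\sqrt B)$. By Lemma \ref{lem:table}(a), $|\hat W|=O_p(1)$, and w.o.p.\ $\hat W-W=-WE_1W+WE_1\hat WE_1W$. Put $\Lambda=W^{1/2}VW^{1/2}$. Then
\[
\tr(\hat\Lambda-\Lambda)=\tr(WE_2)-\tr(WVWE_1)+O_p(Bq^2)=o_p(\sqrt B),\qquad \|\hat\Lambda-\Lambda\|_F=O_p(q\sqrt B).
\]
For an independent standard normal vector $X$, it follows that $X'\hat\Lambda X-X'\Lambda X=o_p(\sqrt B)$. By Lemma \ref{lem:clt}(b), $\hat c_\alpha$ is within $o_p(\sqrt B)$ of the population quantile. The claim follows from \eqref{eq:limit}.
\end{proof}

\section{A cross-fitted test}\label{sec:cross}

\subsection{Test statistic}

The failure in Theorem \ref{thm:limit}(ii) comes from the centering of $\hat T_n$. We avoid it by estimating the leading term $Q/8$ of $T$ with products of independent estimates of $\Delta$, in the manner of Chen and Qin (2010). Each estimate has the augmented form of Robins et al.\ (1994). Its nuisance functions are undersmoothed and fitted on separate samples, as in Newey and Robins (2018) and McClean et al.\ (2024). The inverse of $\pi$ is estimated by a geometric series, a device related to the higher-order corrections of Liu et al.\ (2017).

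Let $K=\lceil\log n\rceil$, $J=\lceil\log^2n\rceil$ and $M=\lfloor n/(A\log^5n)\rfloor$.
\begin{enumerate}
\item Set aside $\lfloor n/K\rfloor$ panel units and divide them into $1+K(J+1)$ equal blocks. Divide the remaining panel units into $K$ equal folds, and do the same with the refreshment sample. Discard remainders.
\item Compute the plug-in estimate of $\cS^\circ$ from the first block. Let $\hat W_0$ be its Moore--Penrose inverse.
\item Assign $J+1$ of the other blocks to each fold. In each of the first $J$, regress $S$ on $Z_1$ to obtain $\hat\pi_1,\dots,\hat\pi_J$. In the last, regress $y$ on $Z_1$ among stayers to obtain $\hat m$. Each regression is run by least squares separately in every cell, on the first $M$ eligible units of that cell. The regressors are a constant in design (D), and the monomials of degree less than $\beta_1\vee\beta_2$ in design (C). Put
\[
\hat w=\sum_{j=0}^J\prod_{l=1}^j(1-\hat\pi_l).
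\]
\item Let $\hat\Delta_k$ be the average of $y^r$ over refreshment fold $k$, minus the average of
\[
\hat m(Z_1)+S\hat w(Z_1)\{y-\hat m(Z_1)\}
\]
over panel fold $k$. Each fold uses its own $\hat m$ and $\hat w$.
\end{enumerate}
The statistic is
\[
\hat Z_n=\frac{\sum_{k\ne l}U_{kl}}{\big(2\sum_{k\ne l}U_{kl}^2\big)^{1/2}},\qquad U_{kl}=\hat\Delta_k'\hat W_0\hat\Delta_l .
\]
It is set to zero if any step is undefined. Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. The test $\varphi_n$ rejects if
\[
\hat Z_n>z_{1-\alpha}\qquad\text{or}\qquad \max_b|\hat f_2(b)/\hat t_b-1|>\log^{-3}n .
\]
The second rule is a screening step in the spirit of Fan et al.\ (2015). It detects large departures in a few cells, for which $Q/8$ need not approximate $T$.

\subsection{Asymptotic distribution and power}

\begin{theorem}\label{thm:cross}
Let $B\to\infty$. In design (C), suppose that $nA^{-2(\beta_1+\beta_2)/d}=o(\sqrt B)$.
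\begin{enumerate}[(i)]
\item For every $x$, $\ \sup_{P\in\cP_n}|\Pb(\hat Z_n>x)-\Phi(nQ/\sigma-x)|\to0$.
\item $\E\varphi_n\to\alpha$ uniformly over the null distributions in $\cP_n$, and
\[
\liminf_{n\to\infty}\ \inf_{P\in\cP_n}\big\{\E\varphi_n-\Phi(8nT/\sigma-z_{1-\alpha})\big\}\ge0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take any sequence $P_n\in\cP_n$. We may assume that $nQ/\sigma$ converges in $[0,\infty]$. Let $\ell\sim n/K$ be the size of a panel fold, and let $\zeta^{[k]}$ be \eqref{eq:zeta} computed from fold $k$. By Lemma \ref{lem:first}, we may assume that
\[
\hat\Delta_k=\Delta_*+\zeta^{[k]}+R_k,\qquad |\Delta_*-\Delta|^2=o(\omega),\qquad \E R_k=0,\qquad |\Var R_k|=o(1/\ell),
\]
where the pairs $(\zeta^{[k]},R_k)$ are i.i.d.\ and independent of $\hat W_0$. Lemma \ref{lem:binning} and Lemma \ref{lem:table}(a), applied to the first block, give $|\hat W_0-W|=o_p(1)$.

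Let $(a_k,b_k)$ be i.i.d.\ pairs of centered vectors in $\mathbb R^B$, and let $L$ be a fixed matrix. Then
\begin{equation}\label{eq:bilinear}
\E(a_1'Lb_2)^2\le B|L|^2|\Var a_1|\,|\Var b_1|,\qquad
\E\Big(\sum_{k\ne l}a_k'Lb_l\Big)^2\le2K^2\,\E(a_1'Lb_2)^2 .
\end{equation}
Put $U^0_{kl}=(\zeta^{[k]})'W\zeta^{[l]}$, and expand $nK^{-2}\sum_{k\ne l}(U_{kl}-U_{kl}^0)$ conditionally on $\hat W_0$. By \eqref{eq:bilinear}, the terms not containing $\Delta_*$ are $o_p(\sqrt B)$. The terms linear in $\Delta_*$ are $O_p(\sqrt n|\Delta_*|)=o_p(nQ+\sqrt B)$. The remaining term is $nQ+o_p(nQ+\sqrt B)$.

Next, $\ell K^{-1}\sum_{k\ne l}U^0_{kl}$ is the sum in Lemma \ref{lem:clt}(a) for the pooled folds, with the pairs inside a fold removed. The removed part has variance $O(B/K)$. Therefore
\begin{equation}\label{eq:numerator}
\frac n{K^2}\sum_{k\ne l}U_{kl}=nQ+\sigma N_n+o_p(nQ+\sqrt B),\qquad N_n\rightsquigarrow N(0,1).
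\end{equation}

We turn to the denominator. We have $2\E(U^0_{12})^2\sim\sigma^2/\ell^2$. Since $B\le\ell$, \eqref{eq:zetabounds} applies to a fold and gives $\E(U^0_{12})^4\le C\ell^{-2}\E|\zeta^{[1]}|^4\le CB^2/\ell^4$. Terms with disjoint indices are independent, so Chebyshev's inequality yields
\[
2\sum_{k\ne l}(U_{kl}^0)^2=(1+o_p(1))K^4\sigma^2/n^2 .
\]
By \eqref{eq:bilinear},
\[
\E[(U_{12}-U^0_{12})^2\mid\hat W_0]=o_p(B/\ell^2)+O_p(|\Delta_*|^2/\ell+|\Delta_*|^4).
\]
If $nQ/\sigma$ is bounded, this is $o_p(B/\ell^2)$, and so $\hat Z_n=nQ/\sigma+N_n+o_p(1)$. If $nQ/\sigma\to\infty$, the numerator of $\hat Z_n$ is $(1+o_p(1))K^2Q$ by \eqref{eq:numerator}, and the denominator is $O_p(KQ+K^2\sqrt B/n)$. Then $\hat Z_n\to\infty$ in probability. This proves (i).

(ii) In design (C), the bias condition forces $A\ge n^c$. In either design, Lemma \ref{lem:binning}, Lemma \ref{lem:table}(a) and Bernstein's inequality for $\hat f_2$ give
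\[
\max_b|\hat f_2(b)/\hat t_b-1-\delta(b)|=O_p(n^{-c}).
\]
Under $H_0$, the screening step thus rejects with probability tending to zero, and the size claim follows from (i). If $\|\delta\|_\infty\ge2\log^{-3}n$, it rejects with probability tending to one. Otherwise Lemma \ref{lem:expansion} applies with $p=\log n$ and gives $8T=(1+o(1))Q$. The power bound then follows from (i).
\end{proof}

\begin{remark}
Let $B\asymp n^\gamma$ with $0<\gamma<1$, and take $A\asymp n^{1-2\nu}$ with $\nu$ small. The bias condition then holds if
\[
\beta_1+\beta_2>(2-\gamma)d/4 .
\]
This is weaker than the condition $\beta_1+\beta_2\ge d/2$ needed to estimate a single mean at the root-$n$ rate under MAR (Robins et al., 2009).
\end{remark}

\subsection{Optimality}

The power bound in Theorem \ref{thm:cross} cannot be improved near any null distribution in the interior of the model.

\begin{theorem}\label{thm:lower}
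Assume the conditions of Theorem \ref{thm:cross}. Fix $\mu>0$ and $\eta'\in(\eta,1/2)$, and let $P_n\in\cP_n(\eta')$ satisfy $H_0$. There are finite sets $\mathcal A_n\subset\cP_n(\eta)$ with the following properties.
\begin{enumerate}[(i)]
\item Each element of $\mathcal A_n$ is generated by AN selection on $(Z_1,Y)$. Uniformly on $\mathcal A_n$, $\sigma/\sigma(P_n)\to1$ and $8nT/\sigma\to\mu$.
\item Every sequence of tests $\psi_n$ with $\limsup_n\E_{P_n}\psi_n\le\alpha$ satisfies
\[
\limsup_{n\to\infty}\ \min_{P\in\mathcal A_n}\E_P\psi_n\le\Phi(\mu-z_{1-\alpha}).
\]
\end{enumerate}
The tests may depend on $P_n$ and may use the unbinned data.
\end{theorem}

The proof uses a random sign prior, as in Ingster and Suslina (2003). It identifies the likelihood ratio through its second moment, as in Janson (1995).

\begin{proof}
Unmarked quantities refer to $P_n$. In design (D), let $w=1/\pi$. In design (C), let $w$ be a mollification of $1/\pi$ at bandwidth $1/\log n$. Then $\|w-1/\pi\|_\infty\to0$, and the $\beta_2$-H\"older norm of $w$ is bounded by a power of $\log n$. The matrices
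\[
V_1=\Var m+\E[w\Sigma]+\kappa\Var y^r,\qquad V_2=\Var m+\E[\pi w^2\Sigma]+\kappa\Var y^r
\]
are within $o(1)$ of $V$ in operator norm.

For $\theta\perp\one$, put $a_\theta=\theta'(m-\sqrt B\,t)$. Define $P_\theta$ by giving a panel observation and a refreshment observation the respective densities
\[
1-a_\theta(Z_1)-Sw(Z_1)\,\theta'\{y-m(Z_1)\}\qquad\text{and}\qquad 1+\kappa\,\theta'(y^r-\sqrt B\,t)
\]
relative to $P_n$. Let $(\lambda_j,u_j)_{j<B}$ be the eigenvalues and orthonormal eigenvectors of $W^{1/2}V_2W^{1/2}$ on $\one^\perp$. Then $\sum_j\lambda_j^2\sim\sigma^2/2$. With independent uniform signs $\epsilon_j$, set
\[
\theta=\sqrt{\frac{2\mu}{n\sigma}}\;W^{1/2}\sum_j\epsilon_ju_j .
\]
By Hoeffding's inequality, the event $\sqrt B\max_b|\theta_b|\le\tau:=n^{-1/4}\log n$ has probability tending to one. We condition the prior on this event, and let $\mathcal A_n$ consist of the corresponding $P_\theta$. Both densities above are then $1+O(\tau)$, and $|\theta|\le\tau$.

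(i) Under $P_\theta$, the function $\pi$ is unchanged, $f_1$ is multiplied by $1-a_\theta$, and
\[
f_{\mar,\theta}=\{1-a_\theta-w\,\theta'(y-m)\}f_\mar,\qquad
m_\theta=m-\frac{w\{\diag(\sqrt B\theta)m-(\theta'm)m\}}{1-a_\theta}.
\]
In design (C), the H\"older norm of $m_\theta-m$ is at most $\tau$ times a power of $\log n$. In both designs, $f_\mar$ and $f_2$ change by factors $1+O(\tau)$, so $\cS$ and $V$ change by $O(\tau)$ in operator norm. Hence $P_\theta\in\cP_n(\eta)$ for large $n$, and $\sigma_\theta\sim\sigma$.

Integrating $y$ against the new distributions gives $\Delta_\theta=V_1\theta$. Since $|\theta|^2=O(\omega)$,
\[
nQ_\theta=n\theta'V_2WV_2\theta+o(\sqrt B)=\frac{2\mu}{\sigma}\sum_j\lambda_j^2+o(\sqrt B)=(\mu+o(1))\sigma .
\]
Also $\|\delta_\theta\|_\infty=O(\tau)$. Lemma \ref{lem:expansion} with $p=\log n$ gives $8T_\theta\sim Q_\theta$ and $f_{\an,\theta}=(1+g)f_{\mar,\theta}$, with $\log(1+g)$ additive and $\|g\|_\infty\to0$. The latent distribution $f_{\an,\theta}$ and the AN selection probability $\pi/(1+g)\in(0,1)$ generate $P_\theta$.

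(ii) Let $L$ be the likelihood ratio of the mixture against $P_n$. For independent draws $\theta,\tilde\theta$ from the prior, the inequality $1+x\le e^x$ gives
\[
\E_{P_n}L^2\le\E\exp(n\theta'V_2\tilde\theta)\le(1+o(1))\prod_j\cosh(2\mu\lambda_j/\sigma)\le e^{\mu^2}+o(1).
\]
By Theorem \ref{thm:cross}(i), $\hat Z_n$ converges to $N(0,1)$ under $P_n$ and to $N(\mu,1)$ under the mixture. Let $X\sim N(0,1)$ and $L_\infty=\exp(\mu X-\mu^2/2)$, so that $\E L_\infty^2=e^{\mu^2}$. For every bounded continuous $h$,
\[
\limsup_n\E_{P_n}\{L-h(\hat Z_n)\}^2\le e^{\mu^2}-2\E h(X+\mu)+\E h(X)^2=\E\{L_\infty-h(X)\}^2 .
\]
The right side can be made arbitrarily small. Hence $\E_{P_n}(L-k)_+\to\E(L_\infty-k)_+$ for every $k$. Take $k=\exp(\mu z_{1-\alpha}-\mu^2/2)$. The average power of $\psi_n$ satisfies
\[
\E_{P_n}[\psi_nL]\le k\,\E_{P_n}\psi_n+\E_{P_n}(L-k)_+\le k\alpha+\E(L_\infty-k)_++o(1)=\Phi(\mu-z_{1-\alpha})+o(1).\qedhere
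\]
\end{proof}

\begin{remark}
Theorems \ref{thm:cross} and \ref{thm:lower} give a statistical reason to use the weight $W$ implied by the Hellinger distance, rather than the Wald weight $V^+$. Let $\lambda_1,\dots,\lambda_{B-1}$ be the nonzero eigenvalues of $WV$. For a given $Q$, the standardized noncentrality of the Wald form can be as low as $nQ/\{2(B-1)\max_j\lambda_j^2\}^{1/2}$. That of $\hat Z_n$ is always $nQ/(2\sum_j\lambda_j^2)^{1/2}$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The Hellinger test of selection on observables does not need a parametric model. Over the class $\cP_n$, its generalized chi-squared approximation holds exactly up to the boundary $(A+B)\sqrt B=o(n)$. A cross-fitted version remains valid well beyond this boundary and has the best possible minimax power.

The results have limits. They concern frequency and histogram inputs, so the theorem of FK remains the relevant one for a Gaussian working model. Assumption \ref{ass} excludes very unequal marginal cell probabilities and time-invariant components of $Y$. For continuous $Z_2$, optimality refers to the distance $T$ computed from $(Z_1,Y)$. We do not claim that the smoothness conditions are necessary. The logarithmic tuning constants in Section \ref{sec:cross} were chosen for the proofs, and we have not studied finite-sample performance.

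\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep2pt}
\item Bickel, P. J., Y. Ritov, and J. A. Wellner (1991): ``Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions,'' \emph{Annals of Statistics}, 19, 1316--1346.
\item Breunig, C. (2019): ``Testing missing at random using instrumental variables,'' \emph{Journal of Business \& Economic Statistics}, 37, 223--234.
\item Chardon, H., R. Pathak, and N. Zhivotovskiy (2026): ``Beyond modern asymptotics for log-likelihood ratios in logistic regression,'' arXiv:2608.02507.
\item Chen, S. X. and Y.-L. Qin (2010): ``A two-sample test for high-dimensional data with applications to gene-set testing,'' \emph{Annals of Statistics}, 38, 808--835.
\item de Jong, P. (1987): ``A central limit theorem for generalized quadratic forms,'' \emph{Probability Theory and Related Fields}, 75, 261--277.
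\item Duan, D., H. Lyu, and W. Powell (2026): ``Scaling limit of Sinkhorn-rescaled random matrices via stability of static Schr\"odinger bridges,'' arXiv:2604.23461.
\item Fan, J., Y. Liao, and J. Yao (2015): ``Power enhancement in high-dimensional cross-sectional tests,'' \emph{Econometrica}, 83, 1497--1541.
\item Franguridi, G., J. Hahn, P. Hoonhout, A. Kapteyn, and G. Ridder (2026): ``Raking for estimation and inference in panel models with nonignorable attrition and refreshment,'' arXiv:2512.13270.
\item Franguridi, G. and A. Kapteyn (2026): ``Testing selection on observables in parametric models with refreshment samples,'' arXiv:2608.23508.
\item He, Y., B. Meng, Z. Zeng, and G. Xu (2021): ``On the phase transition of Wilks' phenomenon,'' \emph{Biometrika}, 108, 741--748.
\item Hirano, K., G. W. Imbens, G. Ridder, and D. B. Rubin (2001): ``Combining panel data sets with attrition and refreshment samples,'' \emph{Econometrica}, 69, 1645--1659.
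\item Ingster, Y. I. and I. A. Suslina (2003): \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}, Springer.
\item Janson, S. (1995): ``Random regular graphs: asymptotic distributions and contiguity,'' \emph{Combinatorics, Probability and Computing}, 4, 369--405.
\item Liu, L., R. Mukherjee, W. K. Newey, and J. M. Robins (2017): ``Semiparametric efficient empirical higher order influence function estimators,'' arXiv:1705.07577.
\item Luedtke, A., M. Carone, and M. J. van der Laan (2019): ``An omnibus non-parametric test of equality in distribution for unknown functions,'' \emph{Journal of the Royal Statistical Society B}, 81, 75--99.
\item Martinez-Taboada, D., A. Ramdas, and E. H. Kennedy (2023): ``An efficient doubly-robust test for the kernel treatment effect,'' \emph{Advances in Neural Information Processing Systems}, 36.
\item McClean, A., S. Balakrishnan, E. H. Kennedy, and L. Wasserman (2024): ``Double cross-fit doubly robust estimators: beyond series regression,'' arXiv:2403.15175.
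\item Newey, W. K. and J. M. Robins (2018): ``Cross-fitting and fast remainder rates for semiparametric estimation,'' arXiv:1801.09138.
\item Portnoy, S. (1988): ``Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity,'' \emph{Annals of Statistics}, 16, 356--366.
\item Ridder, G. (1992): ``An empirical evaluation of some models for non-random attrition in panel data,'' \emph{Structural Change and Economic Dynamics}, 3, 337--355.
\item Robins, J. M., A. Rotnitzky, and L. P. Zhao (1994): ``Estimation of regression coefficients when some regressors are not always observed,'' \emph{Journal of the American Statistical Association}, 89, 846--866.
\item Robins, J. M., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009): ``Semiparametric minimax rates,'' \emph{Electronic Journal of Statistics}, 3, 1305--1321.
\item Tropp, J. A. (2012): ``User-friendly tail bounds for sums of random matrices,'' \emph{Foundations of Computational Mathematics}, 12, 389--434.
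\end{list}
\endgroup

\newpage
\part*{Appendix}
\appendix

Two standard inequalities are used in the following forms.

\emph{Efron--Stein.} Let $X$ be a function of independent observations, and suppose $X^{(j)}$ does not depend on observation $j$. Then $\Var X\le\sum_j\E(X-X^{(j)})^2$.

\emph{Matrix Bernstein} (Tropp, 2012). Let $X_i$ be independent, centered, symmetric $k\times k$ matrices with $|X_i|\le L$ and $|\sum_i\E X_i^2|\le v$. Then $\Pb(|\sum_iX_i|>x)\le2k\exp\{-x^2/(2v+2Lx/3)\}$.

\section{Expansion of the Hellinger distance}

Projection onto additive functions is the standard linearization in problems with given marginals (Bickel et al., 1991). Duan et al.\ (2026) use a fixed point argument for raking under an overlap condition on pairs of rows. The next lemma requires only the spectral gap in Assumption \ref{ass}(iii), which sparse empirical tables inherit.

\begin{lemma}\label{lem:expansion}
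Suppose that $\pi\ge\eta$, that $\eta\le Bt_b\le1/\eta$ for all $b$, and that Assumption \ref{ass}(iii) holds. There are $c,C$ depending only on $\eta$ with the following property. If $x:=p^2B^{1/p}\|\delta\|_p\le c$ for some $p\ge4$, then $f_\an=(1+g)f_\mar$, where $\log(1+g)$ is additive and $\|g\|_\infty\le Cx$. Moreover, $\M g_0^2=Q$, $\|g_0\|_4\le C\|\delta\|_4$, and
\[
\big|8T-Q+\tfrac12\M g_0^3\big|\le C\|\delta\|_4^4,\qquad |8T-Q|\le C\|\delta\|_\infty Q .
\]
\end{lemma}

\begin{proof}
For functions of $Y$, let $\mathsf Kv=\M[\M[v\mid Z_1]\mid Y]$. This is a positive semidefinite Markov operator on $L^2(t)$. Up to an additive constant, $v=u'y$ with $u\perp\one$, and
\[
\M[v(I-\mathsf K)v]=u'\cS u\ge\eta|u|^2\ge\eta^2\|v-\M v\|_2^2 .
\]
So $\mathsf K^j-\M$ has norm at most $(1-\eta^2)^j$ on $L^2$, and at most $2$ on $L^\infty$. By the Riesz--Thorin theorem, its norm on $L^p$ is at most $2(1-\eta^2)^{2j/p}$. Hence $\mathsf R=\sum_{j\ge0}(\mathsf K^j-\M)$ has norm at most $Cp$ on $L^p$. It inverts $I-\mathsf K$ on centered functions.

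The orthogonal projection onto additive functions is
\[
\mathsf Ph=\M[h\mid Z_1]+v-\M[v\mid Z_1],\qquad v=\mathsf R\,\M\big[h-\M[h\mid Z_1]\,\big|\,Y\big],
\]
because $h-\mathsf Ph$ has conditional mean zero given $Z_1$ and given $Y$. By its definition, $g_0$ satisfies $\M[g_0\mid Z_1]=0$, $\M[g_0\mid Y]=\delta$ and $\M g_0^2=Q$. An additive function is determined by its two conditional means, so $g_0=\mathsf R\delta-\M[\mathsf R\delta\mid Z_1]$. In particular, $\|g_0\|_4\le C\|\delta\|_4$.

Let $\|h\|_*=\max(\|h\|_\infty,B^{1/p}\|h\|_p)$. Functions of $Y$ satisfy $\|v\|_\infty\le(B/\eta)^{1/p}\|v\|_p$. Therefore
\[
\|(I-\mathsf P)h\|_*\le Cp\|h\|_*,\qquad \|g_0\|_*\le Cx/p .
\]
Put $N(u)=u-\log(1+u)$. For $|u|\le1/2$, we have $|N(u)|\le u^2$ and $|N'(u)|\le2|u|$. On the ball $\|g\|_*\le2\|g_0\|_*$, the map
\[
g\mapsto g_0+(I-\mathsf P)N(g)
\]
thus has Lipschitz constant at most $Cx\le1/2$. It sends $0$ to $g_0$, so it maps the ball into itself and has a fixed point $g$.

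The fixed point has the same conditional means as $g_0$, so $f:=(1+g)f_\mar\in\Pi(f_1,f_2)$. Also, $\log(1+g)=g_0-\mathsf PN(g)$ is additive with bounded components, and hence so is $\log(f/f^s)$. Every coupling $\tilde f$ therefore satisfies $\KL(\tilde f,f^s)=\KL(\tilde f,f)+\KL(f,f^s)$. This shows that $f=f_\an$.

The fixed point equation gives $\|g-g_0\|_4\le C\|g\|_\infty\|g\|_4$, so $\|g\|_4\le C\|\delta\|_4$. It also shows that $g-g_0$ is orthogonal to $g_0$, with $\|g-g_0\|_2\le\|g\|_4^2$. Consequently,
\[
\M g^2=Q+O(\|\delta\|_4^4),\qquad |\M[g^3-g_0^3]|\le C\|g-g_0\|_2(\|g\|_4^2+\|g_0\|_4^2)\le C\|\delta\|_4^4 .
\]
The first expansion now follows from
\[
8T=4\M(\sqrt{1+g}-1)^2=\M g^2-\tfrac12\M g^3+O(\M g^4).
\]
For the second, note that $\|\delta\|_\infty\le Cx$ and $\|\delta\|_2^2\le Q$. Hence $\|\delta\|_4^4\le\|\delta\|_\infty^2Q$ and $|\M g_0^3|\le\|g_0\|_2\|g_0\|_4^2\le C\|\delta\|_\infty Q$.
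\end{proof}

\section{Quadratic forms}

\begin{lemma}\label{lem:clt}
Let $P_n\in\cP_n$ and $\cG\sim N(0,V)$.
\begin{enumerate}[(a)]
\item If $B\to\infty$, then $\sigma^{-1}n\sum_{i\ne j}\zeta_i'W\zeta_j\rightsquigarrow N(0,1)$.
\item If $nQ=O(\sqrt B)$, every subsequence has a further subsequence along which
\[
\frac{n(\Delta+\zeta)'W(\Delta+\zeta)-\tr WV}{\sigma}\quad\text{and}\quad\frac{(\sqrt n\Delta+\cG)'W(\sqrt n\Delta+\cG)-\tr WV}{\sigma}
\]
have the same weak limit. This limit has no atoms, and its support is an interval.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use the following theorem of de Jong (1987). Let $H_{ij}=H_{ji}$ be functions of independent observations $i$ and $j$, with conditional mean zero given either one. Suppose that the sums over distinct indices of
\[
\E H_{ij}^4,\qquad \E H_{ij}^2H_{ik}^2,\qquad |\E H_{ij}H_{jk}H_{kl}H_{li}|
\]
are of smaller order than the squared variance of $\sum_{i<j}H_{ij}$. Then the standardized sum converges to $N(0,1)$.

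Take $H_{ij}=2n\zeta_i'W\zeta_j$. The variance of the sum is $\sigma^2+O(B/n)$. By \eqref{eq:zetabounds}, $|H_{ij}|\le CB/n$ and $\E[H_{ij}^2\mid\zeta_i]\le CB/n^2$. The expectation of a four-cycle is $16n^4$ times the trace of a product of four matrices $W\Var\zeta_i$, so it is $O(B/n^4)$. The three sums are therefore $O(B^3/n^2)$, $O(B^2/n)$ and $O(B)$. All are $o(B^2)$.

(b) Suppose first that $B\to\infty$, and pass to a subsequence with $nQ/\sigma\to\mu$. The diagonal part $n\sum_j\zeta_j'W\zeta_j$ has mean $\tr WV$ and variance $O(B^2/n)=o(B)$. In both forms, the cross term has variance $O(nQ)=o(B)$. The nonzero eigenvalues of $WV$ lie in $[1,C]$. By (a) and Lyapunov's theorem, both limits are $N(\mu,1)$.

Otherwise, pass to a subsequence on which $B$ is constant and $W$, $V$ and $\sqrt n\Delta$ converge. Lindeberg's theorem applies to $\sqrt n\zeta$. Up to centering and scaling, the common limit is a positive definite quadratic form in a nondegenerate Gaussian vector on $\one^\perp$.
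\end{proof}

\section{The empirical table}

\begin{lemma}\label{lem:binning}
In design (C), let $h_k=A^{-(\beta_k\wedge1)/d}$. Then
\[
\max_b|t_b^\circ/t_b-1|\le Ch_1,\qquad |\Delta^\circ-\Delta|\le Ch_1h_2,\qquad |\cS^\circ-\cS|\le C(h_1+h_2).
\]
If $A\to\infty$, the binned distribution eventually satisfies Assumption \ref{ass} in design (D) with $\eta/2$.
\end{lemma}

\begin{proof}
The distribution $f_\mar^\circ$ is the image of $(\pi/\pi^\circ)f_\mar$ under binning. On each cell, $\pi/\pi^\circ-1$ has mean zero and is $O(h_1)$, while $|m-m^\circ|\le Ch_2$. This gives the first bound. The others follow from
\[
\Delta-\Delta^\circ=\E\Big[\Big(\frac\pi{\pi^\circ}-1\Big)(m-m^\circ)\Big],\qquad
\cS^\circ=\E\Big[\frac\pi{\pi^\circ}\big\{\Sigma+(m-m^\circ)(m-m^\circ)'\big\}\Big].\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:table}
In design (D), the following hold along any sequence $P_n\in\cP_n$.
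\begin{enumerate}[(a)]
\item W.o.p., $|(\Mh-\M)[\phi_1\phi_2]|\le Cq\log n\,\|\phi_1\|_2\|\phi_2\|_2$ for all additive $\phi_1,\phi_2$. Also w.o.p., $\max_a|\hat\pi(a)-\pi(a)|$, $\max_b|\hat t_b/t_b-1|$ and $|\hat\cS-\cS|$ are at most $Cq\log n$.
\item $\sup_\phi|(\Mh-\M)[G\phi]|=O_p(qs)$, where the supremum is over additive $\phi$ with $\|\phi\|_2\le1$. Moreover, $\Mh G^4=O_p(s^4)$.
\item $(\Mh-\M)G^2$ and $\Mh G^3$ are $O_p(q^2s^2)+o_p(\omega)$.
\item $|\varepsilon|=O_p(qs)$ and $\zeta'W\varepsilon=o_p(\omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\pi_i=\pi(Z_{i1})$, and define
\[
\Mt h=\frac1n\sum_{i=1}^n\frac{S_i}{\pi_i}h(Z_{i1},Y_i),\qquad
\D_ih=\frac1n\Big\{\frac{S_i}{\pi_i}h(Z_{i1},Y_i)-\M h\Big\},\qquad \D=\sum_i\D_i=\Mt-\M .
\]
For a refreshment observation $j$, put $\D_j=0$. Let $\tilde f_1$ be the first marginal of $\Mt$, and let
\[
r=\pi/\hat\pi,\qquad \rho_1=(\hat f_1-\tilde f_1)/f_1,\qquad \rho_2=\tilde f_1/f_1-1 .
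\]
Then $\Mh h=\Mt[rh]$ and $r-1=\rho_1/(1+\rho_2)$. By Bernstein's inequality, w.o.p.\ $|\rho_1|,|\rho_2|\le q\log n$ in all cells. On this event,
\begin{equation}\label{eq:r}
|r-1|\le2|\rho_1|,\qquad |r-1-\rho_1|\le2|\rho_1\rho_2| .
\end{equation}

(a) Let $\Psi$ stack the functions $1\{z=a\}/\sqrt{f_1(a)}$ and the coordinates of $W^{1/2}(y-m)$ in an orthonormal basis of $\one^\perp$. By \eqref{eq:additive}, $\Psi$ is an orthonormal basis of the additive functions, and $|\Psi|^2\le C(A+B)=Cnq^2$. The matrix Bernstein inequality with $L,v\le Cq^2$ gives, w.o.p.,
\begin{equation}\label{eq:gram}
|\Mt[\Psi\Psi']-I|\le q\log n .
\end{equation}
Together with \eqref{eq:r}, this proves the first claim and the bound for $\hat\pi$. For $\hat t$, take $\phi_1=\phi_2=1\{Y=b\}$. For $\hat\cS$, use $u'\hat\cS u=\min_w\Mh\{u'y-w(Z_1)\}^2$ and its population analog.

(b) Each of $G,\rho_1,\rho_2$ is a sum $\sum_j\xi_j$ of independent centered random functions on the table, with one summand per observation. Assign the scale $x=s$ to $G$, and the scale $x=q$ to $\rho_1$ and $\rho_2$. At every point of the table,
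\begin{equation}\label{eq:xi}
|\xi_j|\le Cx^2,\qquad \E\xi_j^2\le Cx^2/n .
\end{equation}
For $G$ this follows from \eqref{eq:zetabounds}, and for $\rho_1,\rho_2$ from Assumption \ref{ass}(iv). By Rosenthal's inequality, the $k$-th absolute moment of each sum is at most $C_kx^k$, also conditionally on any one observation.

Let $F$ be a product of at most four such functions, and now let $x$ be the product of their scales. A superscript $(j)$ means that all summands belonging to observation $j$ are deleted. Every term in the expansion of $F-F^{(j)}$ contains a factor $\xi_j$. So H\"older's inequality and \eqref{eq:xi} give, at every point,
\begin{equation}\label{eq:F}
\E[F^2\mid\text{obs. }j]\le Cx^2,\quad \E(F-F^{(j)})^2\le Cx^2/n,\quad \E[(F-F^{(j)})^2\mid\text{obs. }j]\le Cq^2x^2 .
\end{equation}
The first bound implies $\Mt|F|=O_p(x)$. In particular, $\Mh G^4=O_p(s^4)$.

We claim that
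\begin{equation}\label{eq:key}
\E\,|\D[\Psi F]|^2\le Cq^2x^2 .
\end{equation}
Let $X_i=\D_i[\Psi F^{(i)}]$. Both $X_i$ and $X_i^{(j)}$ are centered given all observations other than $i$. Hence $\E X_i'X_j=\E(X_i-X_i^{(j)})'(X_j-X_j^{(i)})$ for $i\ne j$. By \eqref{eq:F} and $|\Psi|^2\le Cnq^2$,
\[
\E\Big|\sum_iX_i\Big|^2\le\sum_i\E|X_i|^2+\sum_{i\ne j}\E|X_i-X_i^{(j)}|^2\le Cn\frac{q^2x^2}n+Cn^2\frac{q^2x^2}{n^2}.
\]
It remains to bound $\sum_i\D_i[\Psi(F-F^{(i)})]$. Let $\bar\D_i$ be $\D_i$ with its minus sign replaced by a plus sign. This is a positive measure of mass at most $C/n$, and $\sum_i\bar\D_i=\Mt+\M$. For additive $\phi$,
\[
\Big|\sum_i\D_i[\phi(F-F^{(i)})]\Big|^2\le(\Mt+\M)[\phi^2]\ \sum_i\bar\D_i[(F-F^{(i)})^2].
\]
On the event \eqref{eq:gram}, the first factor is at most $3\|\phi\|_2^2$. The second has mean at most $Cq^2x^2$ by \eqref{eq:F}. The complement of \eqref{eq:gram} is negligible, because all quantities are bounded by powers of $n$. This proves \eqref{eq:key}. The same proof applies to $\D^{(j)}[\Psi F^{(j)}]$.

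Finally, \eqref{eq:r} and \eqref{eq:gram} give, for $\|\phi\|_2\le1$,
\[
|(\Mh-\M)[G\phi]|\le|\D[\Psi G]|+C(\Mt[\rho_1^2G^2])^{1/2}=O_p(qs).
\]

(c) By \eqref{eq:r} and the bound $\Mt|F|=O_p(x)$,
\[
(\Mh-\M)G^2=\D G^2+\Mt[\rho_1G^2]+O_p(q^2s^2),\qquad \Mh G^3=\Mt G^3+O_p(qs^3).
\]
It suffices to bound $\D[HG^2]$, $\M[HG^2]$ and $\D G^2$ for $H\in\{G,\rho_1\}$. Since $G$ is additive, \eqref{eq:key} gives
\[
|\D[HG^2]|\le\|G\|_2\,|\D[\Psi HG]|=O_p(q^2s^2).
\]

Write $G=\sum_j\xi_j$ and $H=\sum_j\xi_j^H$. The mean of $\M[HG^2]$ is $\sum_j\E\,\M[\xi_j^H\xi_j^2]=O(q^2s^2)$. For a nonrandom $h$,
\[
\M[\xi_jh]=\zeta_j'W\M[(y-m)h],\qquad \M[\xi_i^{\rho_1}h]=\frac1n\Big(1-\frac{S_i}{\pi_i}\Big)\M[h\mid Z_1=Z_{i1}].
\]
Both have second moment at most $Cn^{-2}\|h\|_2^2$. Now expand the change in $\M[HG^2]$ caused by deleting observation $j$. The terms with one factor from that observation have second moment at most $Cq^2s^2/n^2$. By \eqref{eq:xi} and Jensen's inequality, those with two or three such factors have second moment at most $Cq^4s^4/n$. The Efron--Stein inequality gives $\Var\M[HG^2]\le C(q^2\omega^2+q^4s^4)$.

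The mean of $\D G^2$ is $\sum_i\E\,\D_i[\xi_i^2]=O(s^4)$. Deleting observation $j$ changes it by
\[
\D_j[G^2]+2\zeta_j'W\,\D^{(j)}[(y-m)G^{(j)}]+\D^{(j)}[\xi_j^2].
\]
The three terms have second moments at most $Cs^4/n^2$, $Cq^2s^2/n^2$ and $Cs^6/n^2$, by \eqref{eq:F}, \eqref{eq:key} and \eqref{eq:xi} respectively. Hence $\Var\D G^2\le Cq^2\omega^2$. As $q\to0$, this proves (c).

(d) We have $\sqrt B\,\hat t=n^{-1}\sum_im(Z_{i1})+\Mt[r(y-m)]$. With $r_i=r(Z_{i1})$, it follows that
\[
\varepsilon=\frac1n\sum_i(r_i-1)v_i,\qquad v_i=\frac{S_i}{\pi_i}\{y_i-m(Z_{i1})\}.
\]
Condition on $(Z_{i1},S_i)_{i\le n}$ and on the refreshment sample, and work on the event where $|\rho_1|,|\rho_2|\le q\log n$. The $v_i$ are then independent and centered. Their covariances $\Gamma_i=S_i\Sigma(Z_{i1})/\pi_i^2$ satisfy $\tr\Gamma_i\le CBS_i$ and $\sum_i\Gamma_i\preceq CnI$. The conditional mean of $|\varepsilon|^2$ is at most $Cs^2\Mt\rho_1^2=O_p(q^2s^2)$.

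The vector $\zeta^0=\zeta+n^{-1}\sum_iv_i$ is fixed by the conditioning, and $|\zeta^0|=O_p(s)$. We have
\[
\zeta'W\varepsilon=(\zeta^0)'W\varepsilon-\frac1{n^2}\sum_{i\ne j}(r_i-1)v_j'Wv_i-\frac1{n^2}\sum_i(r_i-1)v_i'Wv_i .
\]
The first two terms are conditionally centered, with conditional variance $O_p(\omega^2q^2\log^2n)=o_p(\omega^2)$. The last sum has conditional variance at most $CB^2/n^3=Cs^2\omega^2$. In every cell, $\sum_iS_ir_i=\sum_i\pi_i$. The conditional mean of the last sum is therefore
\[
\frac1{n^2}\sum_i\frac{\pi_i-S_i}{\pi_i^2}\tr\{W\Sigma(Z_{i1})\}.
\]
This is a sum of $n$ i.i.d.\ centered terms of size $O(B/n^2)$, so it is $O_p(s\omega)=o_p(\omega)$.
\end{proof}

\section{The first-step estimators}

\begin{lemma}\label{lem:first}
Under the conditions of Theorem \ref{thm:cross}, w.o.p.\ $\hat\Delta_k=\Delta_*+\zeta^{[k]}+R_k$ for all $k$. Here $\Delta_*$ is nonrandom, the pairs $(\zeta^{[k]},R_k)$ are i.i.d.\ and independent of the first block, and
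\[
|\Delta_*-\Delta|^2=o(\omega),\qquad \E R_k=0,\qquad |\Var R_k|=o(1/\ell).
\]
\end{lemma}

\begin{proof}
Extend each block to an infinite i.i.d.\ sequence. The first $M$ eligible units of a cell are then i.i.d., and they are independent across cells. A block has size of order $n/\log^4n$, and $M\ge n^{\nu/2}$ for large $n$. By Bernstein's inequality, w.o.p.\ all these units belong to the actual block. We may therefore work with the extended blocks.

Put $b_k=A^{-\beta_k/d}$ in design (C), and $b_k=0$ in design (D). The bias condition gives $b_1^2b_2^2=o(\omega)$ and $b_1,b_2\le n^{-c}$.

Rescale each cell to the unit cube. The regressor vector $\mathbf p$ is then bounded. By Assumption \ref{ass}(i) and (iv), its population Gram matrix has eigenvalues at least some $c_0>0$, among stayers as well. We modify the estimators in two ways. First, set an estimate to zero on any cell whose sample Gram matrix $\hat\Gamma$ has an eigenvalue below $c_0/2$. Second, truncate each $\hat\pi_l$ to $[\eta/2,1]$.

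When $\hat\Gamma\succeq c_0I/2$, the fitted value at $z$ is a linear combination of the outcomes. Its weights are bounded by $C/M$ and reproduce polynomials of the fitted degree. By Taylor's theorem, its conditional bias is at most $Cb_1$ for $\pi$, and at most $Cb_2$ in Euclidean norm for $m$. Hoeffding's inequality, applied to $\hat\Gamma$ and to $M^{-1}\sum_i\mathbf p_i\{S_i-\pi(Z_{i1})\}$, shows that w.o.p.\ neither modification has any effect. For the modified estimators, uniformly in $z$,
\[
|\E\hat\pi_l(z)-\pi(z)|\le C(b_1+n^{-1}),\qquad |\E\hat m(z)-m(z)|\le C(b_2+n^{-1}).
\]

For a scalar outcome $X$, let $\vartheta$ be the population least squares coefficient in a cell. The sample coefficient differs from $\vartheta$ by $\hat\Gamma^{-1}M^{-1}\sum_i\mathbf p_i(X_i-\mathbf p_i'\vartheta)$, and these summands are centered. Hence, for $z$ in cell $a$ and a unit vector $u$,
\[
\Var\hat\pi_l(z)\le C/M,\qquad \Var\{u'\hat m(z)\}\le Cv_a/M,\qquad v_a=\E[(u'y)^2\mid Z_1\in a,\,S=1].
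\]
By Assumption \ref{ass}(i) and (ii), $\sum_af_1^\circ(a)v_a\le C$.

The truncation gives $0\le\hat w\le2/\eta$. By independence, $\E\hat w=\sum_{j\le J}(1-\E\hat\pi_1)^j$. The derivative of $\hat w$ with respect to $\hat\pi_l$ is at most $C(1-\eta/2)^l$ in absolute value. Summing the series and applying the Efron--Stein inequality, we obtain
\[
|\E\hat w(z)-1/\pi(z)|\le C(b_1+n^{-1}),\qquad \Var\hat w(z)\le C/M .
\]

Now $\hat\Delta_k=\Delta+\zeta^{[k]}-\bar D$, where $\bar D$ is the average over panel fold $k$ of
\[
D=(1-S\hat w)(\hat m-m)+S(\hat w-1/\pi)(y-m).
\]
The bounds above give $\E(u'D)^2\le Cn^{-c}$, uniformly in $u$. The mean of $D$ given the blocks is
\[
\Xi=\int(1-\pi\hat w)(\hat m-m)\,df_1 .
\]
The two factors of the integrand are independent. So $|\E\Xi|\le C(b_1b_2+n^{-1})$, and $|\E\Xi|^2=o(\omega)$.

For independent scalars $X_1,X_2$, we have $\Var(X_1X_2)\le\Var X_1\,\E X_2^2+\E X_1^2\,\Var X_2$. Thus the integrand of $u'\Xi$ has variance at most $Cn^{-c}(1+v_a)/M$ on cell $a$. The cells are independent, and $AM\asymp n/\log^5n$. Therefore
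\[
\Var(u'\Xi)\le\frac{Cn^{-c}}M\sum_af_1^\circ(a)^2(1+v_a)\le\frac{Cn^{-c}}{AM}=o(1/n).
\]
It follows that $\Var(u'\bar D)\le\E(u'D)^2/\ell+\Var(u'\Xi)=o(1/\ell)$, uniformly in $u$. The lemma holds with $\Delta_*=\Delta-\E\Xi$ and $R_k=\E\Xi-\bar D$.
\end{proof}

\end{document}
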